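\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}

\title{Infinitely Many Attractors with Positive Probability for\\ Mat\'ern Maps of Smoothness Slightly Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

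\begin{abstract}
We show that a differentiable dynamical system drawn from a standard Gaussian process prior can have infinitely many attractors with positive probability. For every dimension $d\geq 1$ there is a number $\nu_*>1$ with the following property. Let $f$ be a Mat\'ern process of smoothness $\nu\in(1,\nu_*)$ on a cube $X\subset\R^d$, with $d$ independent components of any common variance and length scale, conditioned on any finite data set with values in the interior of $X$. Then, with positive probability, $f$ maps $X$ into itself, has infinitely many sinks and uncountably many stable odometers, and has Morse graphs whose number of minimal nodes grows at least like a power of the resolution. The proof shows that the period doubling renormalizations of $f$ contain a supercritical branching process. The value of $\nu_*$ that it gives is very close to $1$.
\end{abstract}

\section{Introduction}
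\label{sec:intro}

We study the global dynamics obtained by iterating one sample path $f$ of a Gaussian process (GP) on a closed cube $X\subset\R^d$. For Mat\'ern kernels whose smoothness parameter is slightly larger than one, $f$ has a H\"older continuous derivative, and we prove that with positive probability it has infinitely many attractors. This holds in every dimension, including $d=1$, and it remains true after conditioning on data.

The question comes from the work of Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira \cite{BGHKMV}; see also \cite{MT}. They model an unknown map as a sample path of a GP, enclose its graph with high confidence, and extract from the enclosure a finite Morse graph that organizes the attractors. Any given attractor becomes visible once the enclosure is fine enough \cite{KMV}, but this does not tell us whether refinement ever stops revealing new ones. The obstruction to a complete description that is singled out in \cite{BGHKMV} is the cascade of period doublings. In the logistic family infinite cascades occur only for a null set of parameters \cite{Ly}. One might therefore hope that the Gaussian model removes the obstruction, so that almost every sample path has a finite Morse graph containing all of its attractors. We show that it does not, under the following assumption.

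\begin{description}
\item[A.] The field $W\colon\R^d\to\R^d$ has independent, identically distributed components. Each is a centered stationary GP whose spectral density is a positive multiple of $(\kappa^2+|\omega|^2)^{-\nu-d/2}$, where $\kappa>0$ and $\nu>1$. The prior mean $\mu_0\colon\R^d\to\R^d$ is of class $C^2$. The data set $\cT=\{(x_j,y_j)\mid j=1,\ldots,N\}$, which may be empty, has distinct $x_j\in X$ and has $y_j\in\Int X$. The map $f$ is $\mu_0+W$ conditioned to satisfy $f(x_j)=y_j$ for all $j$.
\end{description}

This is the Mat\'ern model of smoothness $\nu$ \cite{St}. Its sample paths are of class $C^s$ for every $s<\nu$.

A \emph{sink} is a periodic orbit all of whose multipliers have modulus less than one. A compact set $A$ is an \emph{attracting block} if $f(A)\subset\Int A$. It has \emph{margin} $\rho$ if it contains every point within distance $\rho$ of $f(A)$. Given $\gamma>0$, we call a $C^1$ map $f\colon X\to\Int X$ \emph{$\gamma$-wild} if it has the following three properties.
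\begin{enumerate}
\item[(W1)] For infinitely many $j$ it has a sink of period $2^j$.
\item[(W2)] It has uncountably many pairwise disjoint invariant Cantor sets, each an intersection of attracting blocks, on each of which it is conjugate to the dyadic odometer.
\item[(W3)] For all sufficiently small $\rho>0$ it has at least $\rho^{-\gamma}$ pairwise disjoint nonempty attracting blocks of margin $\rho$.
\end{enumerate}
Our main result, Theorem~\ref{thm:main}, provides $\nu_*=\nu_*(d)>1$ such that under assumption {\bf A} with $1<\nu<\nu_*$ the map $f$ is $\gamma$-wild with positive probability, for some $\gamma=\gamma(d,\nu)>0$. This happens inside every tube around a continuous map $X\to\Int X$ that interpolates the data. For the same range of $\nu$, the map $x\mapsto x+W(x)$ of $\R^d$ is $\gamma$-wild on some cube with probability one (Corollary~\ref{cor:as}).

The coexistence of infinitely many sinks has a long history. Newhouse \cite{Ne} proved that it is locally Baire generic for surface diffeomorphisms, and Palis \cite{Pa} conjectured that it is negligible in the sense of probability. Results supporting this, for sinks of restricted types near a homoclinic tangency, are in \cite{TY,GK}. In the other direction, Berger \cite{Be16,Be17} found open sets of finitely smooth families in which a generic family has infinitely many sinks at every parameter. Berger and Biebler \cite{BB} recently obtained almost every parameter for locally generic $C^\infty$ families of surface maps. Mints and Turaev \cite{MiTu} obtained open sets of parameters for a dense set of families in sectionally dissipative Newhouse domains. These theorems allow much more smoothness than ours. However, they require dimension at least two, and the family that carries the probability measure is selected by a genericity or density argument. Here the measure is given in advance by an explicit kernel.

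In dimension one the known measure theoretic results point the opposite way. A $C^3$ interval map with nondegenerate critical points has no sinks of large period \cite{MMS}. Infinitely renormalizable maps form a null set in the quadratic family \cite{Ly} and in nontrivial analytic families of quasiquadratic maps \cite{ALM}. For multimodal maps the corresponding statement is known in generic analytic families when the combinatorics is bounded \cite{Sm}. The odometers in (W2) have bounded combinatorics and occur with positive probability. The resulting picture resembles that of a $C^0$ generic homeomorphism \cite{AHK}. We are not aware of an earlier proof of (W1) or (W2) with positive probability for a stationary Gaussian model.

The mechanism is a logarithmic divergence. Write $\nu=1+\alpha$ and $T=1/\alpha$. As the scale of observation shrinks, the slope of $f$ near a point performs a random walk, which settles only after about $T$ dyadic scales. An orbit can double its period at any one of these scales, so there are about $T^k$ ways to double $k$ times. We turn this into a proof in three steps.

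\begin{description}
\item[Step 1.] Write $W$ as an integral of white noise over positions and scales, so that separated small balls carry independent rescaled copies of the fine structure (Section~\ref{sec:GP}).
\item[Step 2.] Define a class of return maps, each made of one nearly critical step followed by a nearly affine expansion. Its \emph{children} are the return maps in the same class whose period is $2^k$ times as long (Section~\ref{sec:renorm}).
\item[Step 3.] Show that the requirement of staying in the class costs a power of $T$ that does not depend on $k$. For a suitable $k$ and small $\alpha$ the expected number of children then exceeds one (Section~\ref{sec:bounds}).
\end{description}

Step 1 is a finite range decomposition in the sense of \cite{BGM,Ba}. Step 3 is a first moment calculation of Kac--Rice type \cite{AW}, and it uses a form of local nondeterminism \cite{Pi}. Divided differences along orbits with close returns were used by Kaloshin and Hunt \cite{KH} to bound the number of periodic points from above. We use them to bound it from below.

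\section{Mat\'ern Processes and Their Decomposition into Scales}
\label{sec:GP}

We write $B(x,\rho)$ for a closed ball and set $B_\rho=B(0,\rho)$. Matrices carry the operator norm, and $[\,\cdot\,]_\beta$ is the $\beta$-H\"older seminorm. Standard facts on Gaussian measures (concentration, Anderson's inequality, supports) can be found in \cite{Bo}.

Throughout, $\nu=1+\alpha$ with $0<\alpha\leq 1/2$, and
\begin{equation}
\label{eq:par}
\begin{gathered}
k=30d^2,\qquad m=2^k,\qquad \beta=\alpha/2,\qquad T=1/\alpha,\qquad q=e^{-T},\\
L=T^4,\qquad S=L^{1/(m-1)},\qquad \sigma=S/\sqrt T,\qquad \varepsilon=L^{-T}.
\end{gathered}
\end{equation}
Thus $\varepsilon^\alpha=1/L$ and $\varepsilon^\beta=T^{-2}$. As $\alpha\to0$ we have $S\to\infty$ and $\sigma\to0$, and $\varepsilon$ is eventually smaller than any fixed power of $q$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $d$; in particular they may depend on $k$ and $m$, but not on $\alpha$. The symbol $o(1)$ and the phrase ``for small $\alpha$'' refer to the limit $\alpha\to0$ with $d$ fixed, uniformly in everything else.

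Fix a smooth radial function $\Theta\geq0$ on $\R^{d+1}$ with integral one and support in the unit ball. Write its Fourier transform as $\chi(|\cdot|)$, and put
\[
\psi_\tau(x)=\int_\R\Theta(x,z)\cos(\tau z)\,dz,\qquad x\in\R^d,\ \tau\geq0 .
\]
Then $\psi_\tau$ is radial, it is supported in $B_1$, and each of its derivatives is bounded uniformly in $\tau$. Its Fourier transform is $\chi(\sqrt{\tau^2+|\omega|^2})$. In particular $\int\psi_\tau=\chi(\tau)$, which lies in $[1/2,1]$ if $\tau\leq1$.

Let $\cW$ be an $\R^d$-valued white noise on $\R^d\times(0,\infty)$. For a Borel subset $R$ of this half space set
\[
W^\kappa_R(x)=\int_R t^{\nu-(d+1)/2}\,\psi_{\kappa t}\Big(\frac{x-y}{t}\Big)\,\cW(dy\,dt).
\]
If $R=\R^d\times(u,v)$, the components are stationary with spectral density proportional to
\begin{equation}
\label{eq:spec}
\int_u^v t^{2\nu+d-1}\chi\big(t\sqrt{\kappa^2+|\omega|^2}\big)^2\,dt .
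\end{equation}
For $(u,v)=(0,\infty)$ this is a multiple of $(\kappa^2+|\omega|^2)^{-\nu-d/2}$. We may therefore take the field in assumption {\bf A} to be $W=aW^\kappa_{\R^d\times(0,\infty)}$ for some $a>0$.

For $\tau\in(0,1]$ and $0\leq u<v\leq1$ write
\[
Z_{u,v}=W^\tau_{B_2\times(u,v)},\qquad Z=Z_{0,1},\qquad \bar Z=Z_{\varepsilon,1}.
\]
These fields vanish outside $B_3$. A change of variables gives the scaling relation
\begin{equation}
\label{eq:scale}
W^\kappa_{B(c,2r)\times(0,r)}(c+rx)=r^\nu Z'(x),
\end{equation}
where $Z'$ is the field $Z$ with $\tau=\kappa r$, built from the rescaled restriction of $\cW$ to $B(c,2r)\times(0,r)$.

\begin{lem}
\label{lem:reg}
For all $x\in\R^d$, $\tau\in(0,1]$ and $0\leq u<v\leq1$:
\begin{enumerate}
\item[(a)] $\EE|Z_{u,v}(x)|^2\leq Cv^{2}$ and $\EE\|DZ_{u,v}(x)\|^2\leq CT$;
\item[(b)] $\EE\|Z_{u,v}\|_\infty\leq C\sqrt v$ and $\EE\big(v^{-\beta}\|DZ_{u,v}\|_\infty+[DZ_{u,v}]_\beta\big)\leq CT^{3/2}$;
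\item[(c)] $\EE\sup_{B(x,3\varepsilon)}\|D^2\bar Z\|\leq C\varepsilon^{\alpha-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
A partial derivative of order $l$ of $Z_{u,v}$ has variance at most $C_l\int_u^vt^{2\nu-2l-1}dt$. This gives (a). For $l\geq2$ it bounds the variance for $\bar Z$ by $C_l\varepsilon^{2\nu-2l}$, and (c) follows from the Sobolev inequality on $B(x,3\varepsilon)$.

For (b), split $Z_{u,v}$ into smooth layers $Z_{s,t}$ with $t=2^{-j}v$ and $s=\max(u,t/2)$. Let $l\leq 2$. By the Sobolev inequality, the supremum of $\|D^lZ_{s,t}\|$ on a ball of radius $t$ has expectation at most $Ct^{\nu-l}$. Cover $B_3$ by $O(t^{-d})$ such balls. Gaussian concentration then gives
\[
\EE\|D^lZ_{s,t}\|_\infty\leq Ct^{\nu-l}\sqrt{\log(e/t)} .
\]
Summing with $l=0$ yields the first bound. Next, $v^{-\beta}\leq t^{-\beta}$ and
\[
[DZ_{s,t}]_\beta\leq2t^{-\beta}\|DZ_{s,t}\|_\infty+t^{1-\beta}\|D^2Z_{s,t}\|_\infty .
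\]
Hence a layer contributes at most $Ct^\beta\sqrt{\log(e/t)}$ to the second expectation. The sum of these terms is at most $C\beta^{-3/2}$.
\end{proof}

The proof shows that the layers are summable in $C^{1,\beta}$. Thus $Z$ lies in the closure of the smooth functions in that norm, which is a separable space. The next lemma lets us keep the bounds of Lemma~\ref{lem:reg} while imposing a rare event.

\begin{lem}
\label{lem:cond}
Let $(Y,\zeta)$ be centered and jointly Gaussian, with $Y$ in a separable Banach space and $\zeta\in\R^n$. Let $\cN$ be a continuous seminorm with $\EE\cN(Y)\leq C_0$, and suppose that the covariance $\Gamma$ of $\zeta$ has its eigenvalues in $[C_0^{-2},C_0^2]$. There is $C_1$, depending only on $n$ and $C_0$, such that
\[
\PP\big(\zeta\in\cE,\ \cN(Y)\leq C_1\big)\geq\vol(\cE)/C_1
\]
for every Borel set $\cE\subset\{w\in\R^n\mid |w|\leq C_0\}$.
\end{lem}

\begin{proof}
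Write $Y=Y^\perp+M\Gamma^{-1/2}\zeta$, with $M$ linear and $Y^\perp$ independent of $\zeta$. Jensen's inequality gives $\EE\cN(Y^\perp)\leq C_0$. If $e$ is a unit vector, then $g=e\cdot\Gamma^{-1/2}\zeta$ is standard normal and $\EE(Y\mid g)=gMe$. So Jensen's inequality also gives $\cN(Me)\leq2C_0$. Therefore $\cN(Y)\leq\cN(Y^\perp)+2C_0^3$ when $\zeta\in\cE$. The event $\cN(Y^\perp)\leq2C_0$ has probability at least $1/2$ and is independent of $\zeta$. Finally, the density of $\zeta$ on $\cE$ is bounded below in terms of $n$ and $C_0$.
\end{proof}

We now describe the shape of an orbit that has doubled $k$ times. Let $p=(p_0,\ldots,p_{m-1})$ be points of $\R^d$, with indices read modulo $m$. An index $i$ has \emph{level} $j\in\{1,\ldots,k\}$ if $2^{j-1}\leq i<2^j$. In that case we put
\[
i^-=i-2^{j-1},\qquad z_i=p_i-p_{i^-},\qquad s_j=|z_{2^{j-1}}| .
\]
We call $p$ \emph{admissible} if $|p_0|\leq1/2$ and, for every $j$ and every $i$ of level $j$,
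\[
q^{3j+1}\leq s_j\leq q^{3j}\qquad\text{and}\qquad s_j\leq|z_i|\leq2s_j .
\]
Then $s_{j+1}\leq q^2s_j$. If $l$ is the residue of $i$ modulo $2^j$, then $p_i-p_l$ is a sum of vectors $z_{i'}$ of distinct levels greater than $j$. Hence, for small $\alpha$,
\begin{equation}
\label{eq:ultra}
s_j/2\leq|p_i-p_{i'}|\leq3s_j\qquad\text{if } i-i'\equiv 2^{j-1}\pmod{2^j}.
\end{equation}
For fixed $p_0$, integration in the variables $z_i$ gives
\begin{equation}
\label{eq:gain}
\int_{p\text{ admissible}}\ \prod_{i=1}^{m-1}|z_i|^{-d}\ dp_1\cdots dp_{m-1}\geq T^k/C .
\end{equation}
Indeed, the first index of each level contributes a multiple of $\log(1/q)=T$, and each remaining index contributes a multiple of $\log2$.

To an admissible $p$ we attach the values $V_0=\bar Z(p_0)$ and $V_i=Z(p_i)$ for $i\geq1$. Let $\zeta$ be the Gaussian vector with entries
\begin{equation}
\label{eq:zeta}
\zeta_0=V_0,\qquad \zeta_i=\frac{V_i-V_{i^-}}{\sqrt T\,|z_i|}\quad(1\leq i<m),\qquad
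\Delta_i=\frac{D\bar Z(p_i)}{\sqrt T}\quad(0\leq i<m).
\end{equation}

\begin{lem}
\label{lem:nondeg}
For small $\alpha$ and every admissible $p$, the eigenvalues of the covariance of $\zeta$ lie in $[1/C,C]$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reg}(a), $\EE|Z(p_i)-Z(p_{i^-})|^2\leq CT|z_i|^2$ and $\EE|Z(p_0)-V_0|^2\leq C\varepsilon^2$, and we have $\varepsilon\leq|z_i|$. The same lemma applies to $\zeta_0$ and $\Delta_i$. So all entries of $\zeta$ have variance at most $C$, which is the upper bound.

Each scalar entry of $\zeta$ is the pairing of $\cW$ with an $L^2$ function. For $g\in L^2$ let $\zeta[g]$ be the vector obtained by pairing these functions with $g$ instead. It suffices to find, for every $w$, a function $g$ with $\zeta[g]=w$ and $\|g\|_2\leq C|w|$. The Cauchy--Schwarz inequality then gives
\[
|w|^2=w\cdot\zeta[g]\leq\operatorname{Var}(w\cdot\zeta)^{1/2}\,C|w| .
\]
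All our functions $g$ are supported in $B_2\times(\varepsilon,1)$. Replacing $\cW$ by $g$ therefore turns $Z$ and $\bar Z$ into one and the same smooth map, which we denote by $h_g$.

For $0\leq j\leq k$, $0\leq l<2^j$ and a matrix $M$, define the \emph{ramp}
\[
g(y,t)=\frac{t^{-\nu-(d+1)/2}}{\sqrt T\,\chi(\tau t)}\,M(y-p_l)\qquad\text{for } |y-p_l|\leq2t,\quad q^{3j+5/2}<t<q^{3j+3/2},
\]
and $g=0$ elsewhere. On this range $t^{-\alpha}\leq e^{3k+3}$ and $\int dt/t=T$. Hence
\[
\|g\|_2^2\leq C\|M\|^2\,T^{-1}\int t^{-2\alpha}\,\frac{dt}{t}\leq C\|M\|^2 .
\]
Convolution with a radial function of integral one preserves affine maps. Consequently
\[
h_g(x)=\sqrt T\,M(x-p_l)\ \text{ if }|x-p_l|\leq q^{3j+5/2},\qquad h_g(x)=0\ \text{ if }|x-p_l|\geq3q^{3j+3/2}.
\]
By \eqref{eq:ultra}, the first formula holds near $p_i$ if $i\equiv l\pmod{2^j}$, and the second holds near every other $p_i$. Note that $h_g(p_i)=0$ for all $i<2^j$, and that $i\equiv i^-\pmod{2^j}$ for $i\geq2^j$. Thus the only entries of $\zeta[g]$ that can be nonzero are
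\[
\Delta_i=M\quad\text{for } i\equiv l\!\!\pmod{2^j},\qquad\qquad \zeta_i=Mz_i/|z_i|\quad\text{for } i\equiv l\!\!\pmod{2^j},\ \ i\geq2^j .
\]
Similarly, for $e\in\R^d$ let $g=t^{-\nu-(d+1)/2}e/(\chi(\tau t)\log2)$ on $\{|y-p_0|\leq2t,\ 1/4<t<1/2\}$. Then $\|g\|_2\leq C|e|$ and $h_g=e$ on $B(p_0,1/4)$, so this function affects only $\zeta_0$.

Given $w$, first use the last function to set $\zeta_0$. Then, for $j=0,\ldots,k-1$ in turn and each $l<2^j$, add a ramp $(j,l)$ that sets $\zeta_{l+2^j}$. It changes no other $\zeta_i$ with $i<2^{j+1}$. Finally, add ramps $(k,l)$, each of which changes only $\Delta_l$. There are $2m$ steps. In each of them $\|M\|$ is bounded by the current discrepancy, and the discrepancy grows by at most a constant factor. The sum of the functions used has norm at most $C|w|$.
\end{proof}

\section{Renormalization and the Detection of Attractors}
\label{sec:renorm}

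In this section $\alpha$ is small. A \emph{state} is a triple $(F_0,\Phi,\tau)$, where $\tau\in(0,1]$, $F_0\in C^2(B_1,\R^d)$ and $\Phi\in C^{1,\beta}(B_1,\R^d)$ satisfy
\begin{enumerate}
\item[(S1)] $\|F_0\|_\infty,\ \|DF_0\|_\infty,\ \|D^2F_0\|_\infty\leq1/10$;
\item[(S2)] $|\Phi(0)|\leq1/10$, \ $\|D\Phi-I\|_\infty\leq1/10$ \ and \ $[D\Phi]_\beta\leq1$.
\end{enumerate}
Observe that $\Phi$ is injective, that $|\Phi(v)-v|\leq1/5$, and that $\Phi^{-1}$ is defined and $2$-Lipschitz on $B_{4/5}$.

An \emph{individual} is a state together with a sample of white noise on $B_2\times(0,1)$. It determines the following maps on $B_1$, and the following set:
\[
F=F_0+\sigma Z,\qquad \bar F=F_0+\sigma\bar Z,\qquad E=\{x\in\Int B_1\mid\|D\bar F(x)\|>1\}.
\]
One should think of $\Phi\circ F$ as a rescaled return map. The map $F$ is the nearly critical step, and $\Phi$ is the rest of the cycle.

A \emph{candidate} is a point $c\in10\varepsilon\Z^d\cap B_{1/2}$ such that $B(c,3\varepsilon)\cap E=\emptyset$. For a candidate $c$ and $v\in B_1$ define, as long as the compositions make sense,
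\[
P_0(v)=\bar F(c)+\varepsilon v/L,\qquad Q_i=\Phi\circ P_{i-1},\qquad P_i=F\circ Q_i ,
\]
and put
\begin{equation}
\label{eq:child}
F_0'(u)=\frac{L}{\varepsilon}\big(\bar F(c+\varepsilon u)-\bar F(c)\big),\qquad
\Phi'(v)=\frac{Q_m(v)-c}{\varepsilon},\qquad \tau'=\varepsilon\tau .
\end{equation}
Primes always refer to children and never to derivatives. The candidate is a \emph{child} if
\begin{enumerate}
\item[(C1)] $\sigma\|\bar Z\|_\infty\leq1/10$;
\item[(C2)] $P_i(B_1)\subset B_1$ for $0\leq i<m$, and for $1\leq i<m$ the set $Q_i(B_1)$ lies in $E$ and the singular values of $DF$ on it lie in $[S/2,2S]$;
\item[(C3)] $(F_0',\Phi',\tau')$ is a state.
\end{enumerate}
There are at most $\varepsilon^{-d}$ children. A child becomes an individual when we give it the rescaled noise of the region $R_c=B(c,2\varepsilon)\times(0,\varepsilon)$. On $B(c,\varepsilon)$ the field $Z-\bar Z$ involves only the noise in $R_c$. Since $L\varepsilon^\alpha=1$, relation \eqref{eq:scale} shows that for $u\in B_1$
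\begin{equation}
\label{eq:Fchild}
\frac L\varepsilon\big(F(c+\varepsilon u)-\bar F(c)\big)=F_0'(u)+\sigma Z'(u)=F'(u).
\end{equation}
Thus the expansion by $L$ along the new cycle exactly makes up for the weakness of the noise at scale $\varepsilon$.

We say that a $C^1$ map $f\colon\R^d\to\R^d$ \emph{realizes} an individual if there are $r>0$, $\Lambda\geq2$, an integer $n\geq2$, and affine maps $H(u)=H(0)+ru$ and $K(v)=K(0)+rv/\Lambda$, such that
\begin{enumerate}
\item[(R1)] $K^{-1}\circ f\circ H=F$ and $H^{-1}\circ f^{n-1}\circ K=\Phi$ on $B_1$;
\item[(R2)] the sets $U_0=H(B_1)$ and $U_i=f^{i-1}(K(B_1))$, $1\leq i<n$, are pairwise disjoint;
\item[(R3)] for $0\leq i<n$ the singular values of $Df^i$ on $U_1$ lie in $[1,\Lambda^2]$.
\end{enumerate}
In this case $\diam U_i\leq2r\Lambda$ for every $i$.

\begin{lem}
\label{lem:real}
If $f$ realizes an individual, then it realizes each of its children, with $r'=\varepsilon r$, $\Lambda'=L\Lambda$ and $n'=mn$. Moreover $U_i'\subset U_{i\bmod n}$, and the sets belonging to different children are disjoint.
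\end{lem}

\begin{proof}
Take $H'(u)=H(c+\varepsilon u)$ and $K'=K\circ P_0$. For $0\leq j<m$, (R1) and (C2) give
\[
f^{jn}\circ K'=K\circ P_j,\qquad f^{jn+n-1}\circ K'=H\circ Q_{j+1}.
\]
Together with \eqref{eq:Fchild} this proves (R1) for the child, and the stated inclusions. The map $K$ conjugates $F\circ\Phi$ to $f^n$, and on $P_j(B_1)$, $j<m-1$, the singular values of $D(F\circ\Phi)$ lie in $[1,4S]$. So for $i<n'$ those of $Df^i$ on $U_1'$ lie in $[1,(4S)^{m-1}\Lambda^2]\subset[1,L^2\Lambda^2]$. This is (R3).

For each child $c$ let $O_c=H(B(c,3\varepsilon))$. These sets are pairwise disjoint and lie in $U_0\setminus H(E)$. Hence they miss every set $U_i'$ with $i\geq1$, of every child. Now $U_0'\subset O_c$, and $f^{n'-i}(U_i')=H'(\Phi'(B_1))\subset O_c$ for $i\geq1$. Thus a point of $U_i'$ determines $i$ and $c$ through the time and the place of the first visit of its orbit to $\bigcup_cO_c$. This proves (R2) and the last assertion.
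\end{proof}

An individual is \emph{trapping} if $\sigma\|Z\|_\infty\leq1/5$. It is \emph{quiet} if $\sigma\|Z\|_\infty\leq1/10$ and $\sigma\|DZ\|_\infty\leq1/10$. A quiet individual is trapping, and by (C2) it has no children.

\begin{lem}
\label{lem:block}
Suppose that $f$ realizes a trapping individual. Then there are compact sets $A_i\subset U_i$ with $A_0=U_0$ and $f(A_i)\subset A_{i+1\bmod n}$, whose union is an attracting block of margin $r/(5n\Lambda)$. If the individual is quiet, then the block contains a sink of period $n$.
\end{lem}

\begin{proof}
Put $\varrho_i=3/10+i/(5n)$, and $A_i=f^{i-1}(K(B_{\varrho_i}))$ for $1\leq i\leq n$. Then $A_n=H(\Phi(B_{1/2}))\subset A_0$. Since $|F|\leq3/10$, we have $f(A_i)\subset f^i(K(B_{\varrho_i}))$ for $0\leq i<n$. By (R3) the singular values of $D(f^i\circ K)$ are at least $r/\Lambda$. So a segment of length at most $r/(5n\Lambda)$ that starts in $f^i(K(B_{\varrho_i}))$ lifts to a path of length at most $1/(5n)$ that starts in $B_{\varrho_i}$. The segment therefore lies in $A_{i+1}$.

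If the individual is quiet, then $\Phi\circ F$ maps $B_1$ into $B_{1/2}$ with derivative of norm less than $1/2$. Its fixed point gives a sink of $f$, whose period is $n$ by (R2).
\end{proof}

\begin{lem}
\label{lem:odometer}
Suppose that $f$ realizes an individual for which $n$ is a power of two. Consider an infinite line of descent from it that contains infinitely many trapping individuals. The intersection of their attracting blocks is a Cantor set on which $f$ is conjugate to the dyadic odometer.
\end{lem}

\begin{proof}
The intersection is compact and forward invariant. It is nonempty because the sets $A_0=U_0$ are nested. Assign to each of its points the sequence of indices $i$ of the sets $A_i$ that contain it. By Lemmas~\ref{lem:real} and \ref{lem:block} this is a continuous map into the inverse limit of the groups $\Z/n\Z$ along the line, and it intertwines $f$ with the addition of one. It is injective because $r\Lambda$ is multiplied by $\varepsilon L<1$ in each generation. It is surjective because every forward orbit of the odometer is dense.
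\end{proof}

\section{Probabilistic Bounds for the Cascade}
\label{sec:bounds}

\begin{thm}
\label{thm:main}
For every $d\geq1$ there is $\nu_*>1$, and for every $\nu\in(1,\nu_*)$ there is $\gamma>0$, such that the following holds. Let $X\subset\R^d$ be a closed cube and let $f$ satisfy assumption {\bf A} with smoothness $\nu$. Let $h\colon X\to\Int X$ be continuous with $h(x_j)=y_j$ for all $j$, and let $\eta>0$. Then there is an event of positive probability on which
\[
\sup_{x\in X}|f(x)-h(x)|<\eta\qquad\text{and}\qquad f|_X\text{ is }\gamma\text{-wild}.
\]
\end{thm}

\begin{rem}
The numbers $\nu_*$ and $\gamma$ do not depend on the variance, the length scale, the mean or the data. The theorem therefore applies when fitted values of the hyperparameters are inserted in the model. Observations with independent nondegenerate Gaussian errors lead to a posterior that is equivalent to the prior, so they are covered by the case $\cT=\emptyset$.
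\end{rem}

The proof uses three lemmas. In each of them an individual has a fixed state and its noise is a white noise. The first says that its descendants form a branching process.

\begin{lem}
\label{lem:indep}
Conditionally on the set of children and on their states, the noises of the children are independent white noises.
\end{lem}

\begin{proof}
Condition on the noise in $B_2\times(\varepsilon,1)$. This fixes $\bar Z$, $E$ and the set of candidates. The regions $R_c$ of the candidates are disjoint. Their noises are thus independent white noises, independent also of the noise in the rest of $B_2\times(0,\varepsilon)$. The noise in $R_c$ affects $F$ only on $B(c,3\varepsilon)$, which misses the open set $E$. Conditions (C1)--(C3) and the states \eqref{eq:child} of the children depend only on the parent's state, on $\bar Z$ and on $F|_E$. So they do not involve the noise in any $R_c$.
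\end{proof}

The second lemma is the heart of the paper.

\begin{lem}
\label{lem:mean}
For small $\alpha$ and every state, the expected number of children is at least $T^{k-28d^2}/C$. In particular it is at least $3$ for small $\alpha$.
\end{lem}

\begin{proof}
The contraction $\Phi\circ F_0$ has a fixed point $c_*\in B_{1/4}$. At least $(\sigma/\varepsilon)^d/C$ points $c\in10\varepsilon\Z^d$ satisfy $|c-c_*|\leq\sigma$. We fix one and bound from below the probability that it is a child.

Let $p$ be admissible with $p_0=c$, and put $w_i=\Phi^{-1}(p_{i+1})$ for $0\leq i<m$. By \eqref{eq:ultra} all the $p_i$ lie within $2\sigma$ of $c_*$. Hence $|w_i-F_0(c_*)|\leq4\sigma$, and so $|w_i|\leq1/5$. Define
\[
M_1=S\,D\Phi(w_1)^{-1}D\Phi(w_0)^{-1},\qquad M_i=S\,D\Phi(w_i)^{-1}\quad(2\leq i<m).
\]
The singular values of these matrices lie in $[4S/5,5S/4]$, and
\begin{equation}
\label{eq:product}
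D\Phi(w_{m-1})M_{m-1}\cdots D\Phi(w_1)M_1D\Phi(w_0)=L\,I .
\end{equation}
Consider the following seminorm of the pair $(\bar Z,Z)$:
\[
\cN=\|\bar Z\|_\infty+T^{-3/2}\Big([D\bar Z]_\beta+[DZ]_\beta+\varepsilon^{-\beta}\|DZ-D\bar Z\|_\infty\Big)+\varepsilon^{1-\alpha}\sup_{B(c,3\varepsilon)}\|D^2\bar Z\| .
\]
Lemma~\ref{lem:reg} gives $\EE\cN\leq C$. Set $\delta=\varepsilon/L^2$, and let $G_p$ be the event that
\begin{align}
|\bar F(p_0)-w_0|&\leq\delta, & |F(p_i)-w_i|&\leq\delta\quad(1\leq i<m),\label{eq:G1}\\
\|D\bar F(p_0)\|&\leq L^{-2}, & \|D\bar F(p_i)-M_i\|&\leq1\quad(1\leq i<m),\label{eq:G2}
\end{align}
and $\cN\leq C_1$. The constant $C_1=C_1(d)$ is chosen in the first part below.

\smallskip
\noindent\emph{The probability of $G_p$.}
Conditions \eqref{eq:G1} and \eqref{eq:G2} say that the vector $\zeta$ of \eqref{eq:zeta} lies in a deterministic set $\cE$. We check that $\cE$ is bounded. First, $\sigma V_0=w_0-F_0(c)+O(\delta)=O(\sigma)$. Next, if $i$ has level $j$, then \eqref{eq:ultra} gives $|p_{i+1}-p_{i^-+1}|\leq3s_j\leq3|z_i|$. Since $\delta\leq|z_i|$, it follows that
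\[
\sigma(V_i-V_{i^-})=(w_i-w_{i^-})-\big(F_0(p_i)-F_0(p_{i^-})\big)+O(\delta)=O(|z_i|).
\]
As $\sigma\sqrt T=S$, we get $\zeta_i=O(1/S)$. Finally, $\Delta_i=(D\bar F(p_i)-DF_0(p_i))/S=O(1)$.

By \eqref{eq:G1} each $V_i$ ranges over a ball of radius $\delta/\sigma$. The map $(V_i)\mapsto(\zeta_i)$ is triangular, with determinant $\prod_{i\geq1}(\sqrt T|z_i|)^{-d}$. By \eqref{eq:G2}, $\Delta_0$ ranges over a ball of radius $L^{-2}/S$ and each other $\Delta_i$ over a ball of radius $1/S$. Therefore
\[
\vol(\cE)\geq\frac1C\Big(\frac\delta\sigma\Big)^d\ \prod_{i=1}^{m-1}\Big(\frac{\delta}{S|z_i|}\Big)^d\ \big(L^{-2}S^{-m}\big)^{d^2}.
\]
Recall that $S^{m-1}=L$ and $S\leq L$. Lemmas~\ref{lem:cond} and \ref{lem:nondeg} now provide $C_1$ such that
\begin{equation}
\label{eq:PG}
\PP(G_p)\geq\frac1C\Big(\frac\delta\sigma\Big)^d\delta^{d(m-1)}L^{-d-4d^2}\prod_{i=1}^{m-1}|z_i|^{-d}.
\end{equation}

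\smallskip
\noindent\emph{On $G_p$ the point $c$ is a child.}
Condition (C1) holds because $\sigma C_1=o(1)$. Formula \eqref{eq:child} defines $F_0'$ on all of $B_3$, and there
\[
F_0'(0)=0,\qquad\|DF_0'(0)\|\leq1/L,\qquad\|D^2F_0'\|\leq\varepsilon L\big(1/10+C_1\sigma\varepsilon^{\alpha-1}\big)=o(1).
\]
So $F_0'$ satisfies (S1). Also $\|D\bar F\|\leq1/L$ on $B(c,3\varepsilon)$, so $c$ is a candidate.

Since $\sigma T^{3/2}=ST$ and $\varepsilon^\beta=T^{-2}$, the bound on $\cN$ gives
\begin{equation}
\label{eq:holder}
[DF]_\beta+[D\bar F]_\beta\leq CST,\qquad\|DF-D\bar F\|_\infty\leq CS/T .
\end{equation}
Hence for $1\leq i<m$ both $DF$ and $D\bar F$ stay within $1+CS/T\leq2$ of $M_i$ on $B(p_i,\varepsilon)$. This ball is therefore contained in $E$, and the singular values of $DF$ on it lie in $[S/2,2S]$.

By \eqref{eq:G1}, for $v\in B_1$ we have $|P_0(v)-w_0|\leq\delta+\varepsilon|v|/L$ and
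\[
|Q_{i+1}(v)-p_{i+1}|\leq2|P_i(v)-w_i|,\qquad|P_i(v)-w_i|\leq2S|Q_i(v)-p_i|+\delta ,
\]
as long as $P_i(v)\in B_1$ and $Q_i(v)\in B(p_i,\varepsilon)$, respectively. Induction gives
\begin{equation}
\label{eq:track}
|P_i(v)-w_i|+|Q_{i+1}(v)-p_{i+1}|\leq CS^i\big(\delta+\varepsilon|v|/L\big),\qquad0\leq i<m .
\end{equation}
The induction does not stop early, because the right side is at most $C\varepsilon/S\leq\varepsilon$ for $i\leq m-2$ and at most $C\varepsilon$ for $i=m-1$. This proves (C2).

It remains to verify (S2) for $\Phi'$. Taking $v=0$ and $i=m-1$ in \eqref{eq:track} gives $|\Phi'(0)|\leq C/L$. Moreover
\[
D\Phi'=D\Phi(P_{m-1})\,\frac{DF(Q_{m-1})}{S}\cdots D\Phi(P_1)\,\frac{DF(Q_1)}{S}\,D\Phi(P_0).
\]
Here $D\Phi(P_i)=D\Phi(w_i)+O(\varepsilon^\beta)$ and $DF(Q_i)/S=M_i/S+O(1/S)$. So $D\Phi'=I+o(1)$ by \eqref{eq:product}. The maps $P_i$ and $Q_i$ are $C\varepsilon$-Lipschitz on $B_1$. By (S2) and \eqref{eq:holder}, each of the $2m-1$ bounded factors above has $\beta$-H\"older seminorm at most $CT\varepsilon^\beta=C/T$. Hence $[D\Phi']_\beta=o(1)$, and (C3) holds.

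\smallskip
\noindent\emph{Counting.}
Fix the noise, and consider the set of $(p_1,\ldots,p_{m-1})$ for which $p$ is admissible and $G_p$ holds. It is empty unless $c$ is a child. By \eqref{eq:G1}, $p_1$ lies within $2\delta$ of $\Phi(\bar F(c))$, and $p_{i+1}$ lies within $2\delta$ of $\Phi(F(p_i))$ for $i\geq 1$. So the set has volume at most $C\delta^{d(m-1)}$. Fubini's theorem, \eqref{eq:PG} and \eqref{eq:gain} yield
\[
\PP(c\text{ is a child})\geq\frac{1}{C\delta^{d(m-1)}}\int_{p\text{ admissible}}\PP(G_p)\,dp_1\cdots dp_{m-1}\geq\frac1C\Big(\frac\delta\sigma\Big)^dL^{-d-4d^2}T^k .
\]
Summing over $c$ and using $\delta/\varepsilon=L^{-2}$, we find that the expected number of children is at least
\[
L^{-3d-4d^2}T^k/C\geq T^{k-28d^2}/C .\qedhere
\]
\end{proof}

An individual \emph{survives} if it has descendants in every generation.

\begin{lem}
\label{lem:branch}
For small $\alpha$ and every state, the individual is trapping and survives with probability at least $\varepsilon^d/2$. Almost surely on survival there is a random $b>0$ such that, for all large $\ell$, generation $\ell$ contains at least $b2^\ell$ quiet individuals, and at least $b2^\ell$ individuals that are trapping and survive.
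\end{lem}

\begin{proof}
Let $J_\ell$ be the size of generation $\ell$, and let $\cG_\ell$ be generated by the genealogy and the states up to that generation. By Lemma~\ref{lem:indep} and induction, given $\cG_\ell$ the noises of generation $\ell$ are independent white noises. Put $\pi=\varepsilon^d$. Since $J_1\leq1/\pi$ and $\EE J_1\geq3$,
\[
\EE(1-\pi)^{J_1}\leq1-\pi\,\EE J_1+\tfrac12\pi^2\,\EE J_1^2\leq1-\tfrac12\pi\,\EE J_1\leq1-\pi .
\]
By induction on $\ell$, $\PP(J_\ell=0)\leq1-\pi$ for every state. So survival has probability at least $\pi$. A surviving individual satisfies (C1), and it is trapping unless $\sigma\|Z_{0,\varepsilon}\|_\infty>1/10$. By Lemma~\ref{lem:reg}(a),(b) and Gaussian concentration, the last event has probability at most $e^{-1/\varepsilon}\leq\pi/2$. This proves the first assertion.

Next we show that an individual is quiet with probability at least some $\pi_0>0$ that does not depend on the state. By Lemma~\ref{lem:reg}(b) and the Arzel\`a--Ascoli theorem, $Z$ lies with probability at least $1/2$ in a compact subset of $C^1(B_3)$ that does not depend on $\tau$. Cover this set by $n_0$ balls of radius $1/(10\sigma)$. One of them has probability at least $1/(2n_0)$. By Anderson's inequality so does the ball of that radius centered at zero.

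Quiet individuals have no children, so $\PP(J_{\ell+1}=0\mid\cG_\ell)\geq\pi_0^{J_\ell}$. By L\'evy's zero-one law, $J_\ell\to\infty$ almost surely on survival. Chebyshev's inequality gives
\[
\PP(J_{\ell+1}<2J_\ell\mid\cG_\ell)\leq\pi^{-2}/J_\ell .
\]
Thus, once the population has reached size $j$, the conditional probability that it ever again fails to double is at most $2\pi^{-2}/j$. Since $j$ is arbitrary, $\liminf2^{-\ell}J_\ell>0$ almost surely on survival.

Finally, consider either of the two properties in the statement. Given $\cG_\ell$, the members of generation $\ell$ have it independently, each with probability at least $\pi_1=\min(\pi_0,\pi/2)$. By Chebyshev's inequality, the probability that $J_\ell\geq\ell^2$ and fewer than $\pi_1J_\ell/2$ members have it is at most $4/(\pi_1\ell)^2$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
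Choose $\nu_*$ so that all the preceding lemmas hold for $0<\alpha<\nu_*-1$. We may assume that $\eta$ is less than the distance from $h(X)$ to $\partial X$.

\smallskip
\noindent\emph{A first individual.}
By Brouwer's theorem $h$ has a fixed point in $\Int X$. Choose distinct points $c_0$ and $c_1$ close to it, neither of which is a data point. For small $r$ put
\[
\Lambda=\frac{\sigma}{a r^\alpha},\qquad H(u)=c_0+ru,\qquad K(v)=c_1+rv/\Lambda .
\]
We take $r<\min(1,1/\kappa,\eta)$ so small that $\Lambda\geq2$, and that $B(c_0,3r)$ and $B(c_1,3r)$ are disjoint subsets of $\Int X$ without data points. Approximate $h$ by a smooth map that interpolates the data, and modify it on these two balls with cutoff functions. If $c_0$ and $c_1$ are close enough to the fixed point and $r$ is small, we obtain a smooth map $h_r$ that interpolates the data and satisfies
\[
\sup_X|h_r-h|<\eta/2,\qquad K^{-1}\circ h_r\circ H=0\ \text{ and }\ H^{-1}\circ h_r\circ K=\mathrm{id}\ \text{ on }B_1 .
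\]

The conditioned process can be written as $f=\Pi(\mu_0+W)$, where
\[
\Pi(g)=g+\sum_j\big(y_j-g(x_j)\big)e_j
\]
and the $e_j$ are the kriging weights. These are linear combinations of translates of the covariance kernel, which is $C^2$ because $\nu>1$. Let $R=B(c_0,2r)\times(0,r)$ and $f^-=f-aW^\kappa_R$. The field $W_R^\kappa$ vanishes outside $B(c_0,3r)$, hence at the data points. So $f^-=\Pi(\mu_0+W-aW^\kappa_R)$, and this is independent of the noise in $R$.

Let $\mathcal B$ be the completion of $C^\infty(X,\R^d)$ in the norm $\|\cdot\|_{C^{1,\beta}(X)}+\|\cdot\|_{C^2(B(c_0,r))}$. The field $W-aW_R^\kappa$ lies in $\mathcal B$. Indeed, its part with $t>r$ is smooth by \eqref{eq:spec}. Its layers with $t<r$ vanish on $B(c_0,r)$, and they are summable in $C^{1,\beta}(X)$ by the proof of Lemma~\ref{lem:reg}.

The part with $t>r$ is independent of the rest. Its spectral density \eqref{eq:spec} is everywhere positive, since $\chi$ is entire and not identically zero. A nonzero continuous functional on $\mathcal B$ is a nonzero compactly supported distribution, so it has positive variance on this part. Hence this part has full support in $\mathcal B$, and so does $\mu_0+W-aW_R^\kappa$. The map $\Pi$ is continuous on $\mathcal B$ and fixes $h_r$. It follows that, with positive probability, $\sup_X|f^--h|<\eta/2$ and
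\[
\big(K^{-1}\circ f^-\circ H,\ \ H^{-1}\circ f^-\circ K,\ \ \kappa r\big)
\]
is a state.

Condition on such an $f^-$, and give this state the rescaled noise of $R$. We have $f=f^-$ on $K(B_1)$. By \eqref{eq:scale} and the choice of $\Lambda$, $K^{-1}\circ f\circ H=F_0+\sigma Z$. On $K(B_1)$ the singular values of $Df=\Lambda D\Phi$ lie in $[1,\Lambda^2]$. So $f$ realizes this individual with $n=2$.

\smallskip
\noindent\emph{Its descendants.}
By Lemma~\ref{lem:branch}, with positive probability the individual is trapping and survives. We work on this event, discarding null sets. Then $\|f-f^-\|_\infty\leq r/(5\Lambda)<\eta/2$. So $\sup_X|f-h|<\eta$ and $f(X)\subset\Int X$. By Lemma~\ref{lem:real}, $f$ realizes every descendant, and all the sets $U_i$ lie in $\Int X$.

For large $\ell$, generation $\ell$ has at least $b2^\ell$ quiet members. By Lemmas~\ref{lem:real} and \ref{lem:block} they give pairwise disjoint attracting blocks. Each contains a sink of period $2m^\ell$ and has margin
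\[
\frac{r}{10\Lambda}\Big(\frac{\varepsilon}{mL}\Big)^\ell .
\]
This proves (W1). It also proves (W3) for any $\gamma<\log2/\log(mL/\varepsilon)$, a bound that depends only on $d$ and $\nu$.

Apply Lemma~\ref{lem:branch} to each of the countably many descendants. Every surviving individual then has two distinct descendants, in a common generation, that are trapping and survive. Iterating, we obtain uncountably many infinite lines of descent, each with infinitely many trapping members. Lemma~\ref{lem:odometer} attaches an odometer to each line, and by Lemma~\ref{lem:real} different lines give disjoint sets. This proves (W2).
\end{proof}

\section{Examples}
\label{sec:examples}

We give three applications. In all of them $1<\nu<\nu_*(d)$.

\paragraph{Morse graphs that never stabilize}
Let $\cX^{\mathrm{top}}$ be the set of top dimensional cells of a finite grid on $X$, and let $|\cdot|$ denote geometric realization. A multivalued map $\cF\colon\cX^{\mathrm{top}}\rightrightarrows\cX^{\mathrm{top}}$ is an \emph{outer approximation} of $f$ if $f(|\xi|)\subset\Int|\cF(\xi)|$ for all $\xi$. Its \emph{Morse graph} is the poset of those strongly connected components of $\cF$ that contain an edge, ordered so that the dynamics runs downward \cite{BGHKMV}.

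\begin{cor}
\label{cor:morse}
Let $f$ be $\gamma$-wild and let $\rho$ be sufficiently small. If $\cF$ is an outer approximation of $f$ with $\diam|\cF(\xi)|\leq\rho$ for all $\xi$, then its Morse graph has at least $\rho^{-\gamma}$ minimal nodes.
\end{cor}

\begin{proof}
Let $A$ be a nonempty attracting block of margin $\rho$. If $|\xi|$ meets $A$, then $|\cF(\xi)|$ meets $f(A)$ and hence lies in $A$. So the cells contained in $A$ form a nonempty forward invariant set for $\cF$, and such a set contains a minimal node. Disjoint blocks give different nodes. Now apply (W3).
\end{proof}

For instance, the values of $f$ at the $N$ vertices of a regular grid, together with a Lipschitz bound, give an outer approximation with $\rho$ of order $N^{-1/d}$. On the event of Theorem~\ref{thm:main}, the number of attractors identified from these data is therefore at least of order $N^{\gamma/d}$.

\paragraph{Data that suggest a single attractor}
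Suppose that all the data come from a constant map $h$ with value in $\Int X$. However many points are observed, and however thin a tube is drawn around the graph of $h$, the posterior gives positive probability to maps in the tube with infinitely many sinks. In particular the posterior expectation of the number of sinks is infinite. This is consistent with the guarantees of \cite{BGHKMV}, which allow a Morse node to contain further attractors.

\paragraph{Infinitely many sinks with probability one}
It is common to place the prior on the displacement $f(x)-x$ instead of on $f$. In that case wild dynamics is certain to occur somewhere.

\begin{cor}
\label{cor:as}
Let $W$ be as in assumption {\bf A} with $1<\nu<\nu_*$, and let $f(x)=x+W(x)$ on $\R^d$. Almost surely there is $z\in\Z^d$ such that $f$ maps $z+[0,1]^d$ into its interior and is $\gamma$-wild there.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $X=[0,1]^d$, $\mu_0=\mathrm{id}$ and $\cT=\emptyset$. Translating the white noise by $z$ conjugates $f$ by a translation. The action of $\Z^d$ on white noise is ergodic, so almost surely some translate of the event in the theorem occurs.
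\end{proof}

By rescaling, the probability that $x\mapsto x+\lambda W(x/\lambda)$ has infinitely many sinks in a fixed cube tends to one as $\lambda\to0$.

\section{Concluding Remarks}
\label{sec:conclusions}

Theorem~\ref{thm:main} shows that a stationary Gaussian prior with $C^1$ sample paths does not make the set of attractors finite, even for maps of an interval. For the priors considered here, with positive probability no finite Morse graph separates all the attractors, so a description of the dynamics has to refer to a resolution.

The main limitation is the range of $\nu$. We have not optimized the constants, and the value of $\nu_*$ produced by the proof is extremely close to $1$. In particular, the theorem does not cover the kernels with $\nu>2$ for which the convergence theorem of \cite{BGHKMV} is stated. Some restriction is necessary when $d=1$. For $\nu>3$ the sample paths of the prior with constant mean are $C^3$, and their critical points are almost surely nondegenerate by Bulinskaya's lemma \cite{AW}. So (W1) fails by \cite{MMS}. It would be interesting to locate the transition, and to decide the case $\nu=3/2$.

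We make no claim that the maps in Theorem~\ref{thm:main} are invertible. Nor does the theorem decide whether finiteness of attractors is prevalent in the sense of \cite{HSY}, since a shy set can have positive measure for a particular Gaussian law.

\end{document}
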